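# ADDING THE PIVOT CRITERIA OF SEVERAL LINEAR FRACTIONAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

The simplex method for a ratio of linear functions admits a column when a determinant $\Delta_j$ is positive. We ask what happens when several ratios share a bounded feasible set and their determinants are added. The method can then cycle without degeneracy. Nevertheless, from every vertex, suitable pivots with $\Delta_j\ge0$ lead to any prescribed vertex of the smallest face containing the equilibria of the summed criterion. The pivot graph therefore has exactly one terminal class. A randomized rule, guided by a known equilibrium, reaches this face in an expected number of nondegenerate pivots polynomial in the dimension and two condition numbers. As a consequence, every zero-sum polymatrix game has exactly one terminal class of weakly better replies.

---

SWARUP [1] maximizes a ratio of two affine functions over

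$$S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$$

by appending a row of determinants to the simplex tableau. Suppose that $p$ parties share these constraints, and that party $k$ is interested in the ratio

$$R_k=N_k/D_k,\qquad N_k(x)=c_k'x+\alpha_k,\qquad D_k(x)=d_k'x+\beta_k .$$

We assume that

(i) $A$ has full row rank,

(ii) $S$ is bounded and has dimension $r\ge1$,

(iii) each $D_k$ is positive on $S$.

At a basic feasible solution $u$, let $\bar c_{kj}$ and $\bar d_{kj}$ be the reduced costs of column $j$ for $N_k$ and $D_k$. Each party has its own row of determinants. The simplest joint criterion is their sum,

$$\Delta_j=\sum_k\,[D_k(u)\,\bar c_{kj}-N_k(u)\,\bar d_{kj}].\tag{1}$$

Where do the pivots allowed by (1) lead, and does the destination depend on the start?

For linear objectives, adding the rows amounts to adding the objectives. For ratios it does not. The derivative of $\sum R_k$ carries the varying weights $D_k(u)^{-2}$, and maximizing that sum is NP-hard [2]. In general no function increases along all the pivots allowed by (1), as the example at the end shows. What (1) measures is the comparison

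$$W(x,y)=\sum_k[D_k(x)N_k(y)-N_k(x)D_k(y)]=\sum_kD_k(x)D_k(y)[R_k(y)-R_k(x)].\tag{2}$$

Indeed $W(u,y)=\sum_j\Delta_jy_j$ on $S$, the sum being over the nonbasic columns. If column $j$ enters at level $\theta_j$ and produces the vertex $v$, then $W(u,v)=\theta_j\Delta_j$.

The function $W$ is affine in each argument, and $W(x,y)=-W(y,x)$. Our proofs use only these two properties. Every function having them is of the form (2). For it is a linear combination of terms $y_l-x_l$ and $x_iy_l-x_ly_i$, and these are spanned by the contributions of the ratios $x_l/1$ and $x_l/(1+x_i)$. Thus we are studying the simplex method for the nontransitive utilities of Fishburn [3].

A *pivot* will mean a move from a vertex $u$ to an adjacent vertex $v$. Changes of basis that leave the point fixed are not counted. The pivot is *improving* if $W(u,v)>0$ and *admissible* if $W(u,v)\ge0$. A *path* is a sequence of pivots, and may repeat vertices. A *terminal class* is a strongly connected component of the graph of admissible pivots that no admissible pivot leaves.

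Call $x^*\in S$ an *equilibrium* if $W(x^*,y)\le0$ for all $y\in S$. Equilibria exist by the minimax theorem, form a convex set, and can be found by linear programming. By (2) they are Pareto efficient, and for $p=1$ they are the maximizers of the ratio. For $p>1$ there may be no equilibrium at a vertex. We write $F(x^*)$ for the smallest face of $S$ containing $x^*$, and $F$ for the smallest face containing all equilibria.

Three cases of the question have known answers.

- For $p=1$, improving pivots end at an optimum (Swarup [1], Martos [4]).
- When $S$ is a simplex, the pivot graph is a tournament, possibly with ties, and equilibria are supported in its top cycle (see Laffond, Laslier and Le Breton [5]).
- When $S$ is a product of two simplices and $W$ comes from a two-person zero-sum game, Biggar and Shames [6, 7] proved that the terminal class is unique and contains the support of an equilibrium.

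In the last two cases any two vertices lie on a common edge or square. Our object is to treat every polytope and every $W$, and to bound the number of pivots.

The main tool is a known system of weights: the Wachspress coordinates on the vertices (Warren [8]) and the entries of Izmestiev's matrix [9] on the edges. Narayanan, Shah and Srivastava [10] used that matrix to bound undirected diameters. We use it to turn $W$ into a flow along improving pivots whose imbalance at each vertex is known. For games, related ideas are the flows of Candogan et al. [11], the mass argument of [7], and the improvement principle for fictitious play [12], a process that converges in zero-sum networks [13].

---

OUR FIRST result needs no assumption on degeneracy or on the size of the data.

**THEOREM 1.** *Let $s$ be any vertex of $S$.*

*(a) There is an improving path from $s$ such that the convex hull of its vertices contains an equilibrium.*

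*(b) There is an admissible path from $s$ to every vertex of $F$. Hence there is exactly one terminal class, and it contains all vertices of $F$.*

Ties must be allowed in (b), as the case $W=0$ shows. The proof rests on the following form of the construction in [8, 9]. We write $v\sim u$ for adjacency.

**LEMMA 1.** *Let $G$ be a face of $S$ of dimension $g\ge1$, possibly $S$ itself, and let $x$ be in its relative interior. There are positive numbers $\pi_u$ on the vertices of $G$, with sum $1$, and positive numbers $w_{uv}=w_{vu}$ on its edges, such that for every vertex $u$ of $G$*

$$\sum_{v\sim u}w_{uv}(v-u)=\pi_u(x-u).\tag{3}$$

*Proof.* Identify the affine hull of $G$ with $\mathbb R^g$, and put

$$h(\omega)=\max_{y\in G}\langle y-x,\omega\rangle,\qquad Z=\int_{\mathbb R^g}e^{-h}.$$

Since $x$ is interior, $e^{-h}$ decays exponentially. Let $C_u$ be the cone of those $\omega$ for which the maximum is attained at $u$. Its facets are the sets $C_u\cap C_v$ with $v\sim u$, and their outer unit normals are $(v-u)/|v-u|$. Define

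$$\pi_u=\frac1Z\int_{C_u}e^{-h},\qquad w_{uv}=\frac1{Z|v-u|}\int_{C_u\cap C_v}e^{-h},$$

the second integral being $(g-1)$-dimensional. On $C_u$ the gradient of $e^{-h}$ is $(x-u)e^{-h}$. The divergence theorem on $C_u$ now gives (3). ∎

We always use these particular weights, with $w_{uv}=0$ for nonadjacent pairs. A change of variables shows that $\pi_u$ does not depend on the affine coordinates chosen.

*Proof of Theorem 1.* The affine function $W(u,\cdot)$ vanishes at $u$. Applying its linear part to (3) gives

$$\sum_vw_{uv}W(u,v)=\pi_uW(u,x).\tag{4}$$

Sum (4) over a set $K$ of vertices of $G$. The edges inside $K$ cancel, because $w$ is symmetric and $W$ is skew. Thus

$$\sum_{u\in K,\ v\notin K}w_{uv}W(u,v)=\sum_{u\in K}\pi_uW(u,x).\tag{5}$$

(a) In the graph of improving pivots, choose a strongly connected component $K$ that is reachable from $s$ and has no outgoing arc. Some improving path from $s$ visits all of $K$.

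Take $G=S$. The left side of (5) is nonpositive, so $\min_{u\in K}W(u,x)\le0$. This holds for all $x$ in the relative interior of $S$, and by continuity for all $x\in S$. By the minimax theorem,

$$\min_{z\in\operatorname{conv}K}\ \max_{x\in S}W(z,x)=\max_{x\in S}\ \min_{u\in K}W(u,x)\le0 .$$

A minimizing $z$ is an equilibrium.

(b) Let $x^*$ be any equilibrium. The function $W(x^*,\cdot)$ is nonpositive on $F(x^*)$ and vanishes at its relative interior point $x^*$. It therefore vanishes on all of $F(x^*)$. If this face is not a single vertex, (5) with $G=F(x^*)$ and $x=x^*$ reads

$$\sum_{u\in K,\ v\notin K}w_{uv}W(u,v)=0.\tag{6}$$

The graph of a polytope is connected. So if $K$ is a nonempty proper set of vertices of $F(x^*)$, some edge occurs in (6), and at least one such edge has $W(u,v)\ge0$. Hence the vertices of $F(x^*)$ are mutually reachable by admissible paths.

Take $x^*$ in the relative interior of the set of equilibria, so that $F(x^*)=F$. The equilibrium found in (a) lies in $F$. Since $F$ is a face, the path in (a) has a vertex in $F$, and from there every vertex of $F$ can be reached. Every terminal class thus contains the vertices of $F$, and so there is only one. ∎

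To count pivots, assume from now on that $W$ is not identically zero on $S$. Let

- $\sigma=\max_{x\in S}\sum_jx_j$;
- $\delta$ be the least positive coordinate of any vertex;
- $M=\max_{x,y\in S}|W(x,y)|$;
- $\mu$ be the least nonzero value of $|W(u,v)|$ on an edge.

Such a value exists, since otherwise (4) would force $W=0$. Our two condition numbers are

$$\rho=\sigma/\delta\ge1,\qquad\kappa=M/\mu\ge1 .$$

The first is essentially the parameter of Kitahara and Mizuno [14]. It is at most $n$ when the vertices are 0–1 vectors. Logarithms are natural.

**THEOREM 2.** *Let $x^*$ be an equilibrium with least positive coordinate $\xi$. From any vertex of $F(x^*)$ to any other there is an admissible path of at most*

$$10\,\rho\kappa r\log(2\rho\sigma/\xi)$$

*pivots.*

We need three estimates for the weights. The third is a case of Izmestiev's spectral theorem [9], and we include a short proof. Write $\pi(K)=\sum_{u\in K}\pi_u$ and $w(K)=\sum_{u\in K,\,v\notin K}w_{uv}$.

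**LEMMA 2.** *In Lemma 1, let $\xi$ be the least positive coordinate of $x$. For every vertex $u$ and every set $K$ of vertices of $G$,*

*(i) $\sum_vw_{uv}\le\rho\,\pi_u$;*

*(ii) $\pi_u\ge\big(\xi/(2\rho\sigma)\big)^r$;*

*(iii) $w(K)\ge\pi(K)(1-\pi(K))$.*

*Proof.* (i) Let $J=\{j:u_j=0\}$. The vertex $u$ is the only point of $S$ vanishing on $J$, so each neighbor $v$ has $\sum_{j\in J}v_j\ge\delta$. Adding the coordinates of (3) that belong to $J$ gives $\delta\sum_vw_{uv}\le\sigma\pi_u$.

(ii) Choose faces $\{u\}=G_0\subset G_1\subset\dots\subset G_g=G$ with $\dim G_i=i$. For each $i\ge1$, choose a coordinate $j_i$ that vanishes on $G_{i-1}$ but not on $G_i$. Choose also a vertex $v^i$ of $G_i$ at which this coordinate is positive.

The matrix $(v^i_{j_l})$ is triangular, with determinant at least $\delta^g$. So the coordinates $j_1,\dots,j_g$ are affine coordinates on $G$ with origin $u$, and we compute in them. The cone $C_u$ contains the nonpositive orthant. By the inequality of arithmetic and geometric means,

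$$Z\pi_u\ge\prod_i 1/x_{j_i}\ge(g/\sigma)^g .$$

With $t=\xi/\sigma$, the points $x\pm t(v^i-u)$ lie in $G$. Hence $h(\omega)\ge t\max_i|\langle v^i,\omega\rangle|$, and

$$Z\le\frac{2^g\,g!}{(t\delta)^g}\le\Big(\frac{2g}{t\delta}\Big)^g .$$

Thus $\pi_u\ge(t/(2\rho))^g\ge(t/(2\rho))^r$.

(iii) We may suppose $K$ nonempty and proper. Let $h_1(\omega)$ and $h_2(\omega)$ be the maxima of $\langle u-x,\omega\rangle$ over the vertices inside and outside $K$, and put $\psi=h_1-h_2$. Let $\Pr$ be the probability with density $e^{-h}/Z$. For $t\ge0$ we have $\max(h_1-t,h_2)=h-\min(t,\max(\psi,0))$, so

$$\Phi(t):=\frac1Z\int e^{-\max(h_1-t,\,h_2)}\,d\omega=1+\int_0^te^a\Pr(\psi>a)\,da .$$

The first integrand is log-concave in $(\omega,t)$. Marginals of log-concave functions are log-concave (Prékopa [15]), so $\Phi$ is log-concave. Since $\Phi(0)=1$ and $\Phi'(0+)=\Pr(\psi>0)=\pi(K)$, we get

$$\Phi(t)\le e^{\pi(K)t}.$$

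For $u\in K$ and $v\notin K$, consider the closed cone on which $h_1$ is attained at $u$ and $h_2$ at $v$. There $\psi=\langle u-v,\omega\rangle$. Let $I_{uv}(a)$ be the integral of $e^{-h}/(Z|u-v|)$ over the section $\psi=a$ of this cone.

The section at $a=0$ is $C_u\cap C_v$, which has dimension less than $g-1$ unless $u\sim v$. So $I_{uv}(0)=w_{uv}$. Since the cone is closed and $e^{-h}$ decays exponentially, the reverse Fatou lemma gives $\limsup_{a\downarrow0}I_{uv}(a)\le w_{uv}$. Integrating over the sections and summing over the pairs, we obtain $\Pr(0<\psi\le a)\le a\,w(K)+o(a)$. Therefore

$$\Phi(t)\ge1+\pi(K)t+\tfrac12[\pi(K)-w(K)]t^2-o(t^2).$$

Comparing the two bounds on $\Phi$ gives $\pi(K)-w(K)\le\pi(K)^2$. ∎

*Proof of Theorem 2.* Use the weights for $G=F(x^*)$ and $x=x^*$. Let $K_i$ be the set of vertices reachable within $G$ from the first vertex $s$ by at most $i$ admissible pivots.

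Write $w(K_i)=w^++w^-$, where $w^+$ is the weight of the edges along which one can leave $K_i$ admissibly. By (6), $\mu w^-\le Mw^+$, so $w^+\ge w(K_i)/(2\kappa)$. These edges end in $K_{i+1}\setminus K_i$, so Lemma 2(i) gives $w^+\le\rho\,\pi(K_{i+1}\setminus K_i)$.

As long as $\pi(K_i)\le\frac12$, Lemma 2(iii) now yields

$$\pi(K_{i+1})\ge\Big(1+\frac1{4\rho\kappa}\Big)\pi(K_i)\ge e^{1/(5\rho\kappa)}\,\pi(K_i).$$

Hence $\pi(K_i)>\frac12$ for some $i\le5\rho\kappa\log(1/\pi_s)$. Equation (6) also holds for $-W$, so the same argument applies backward from the second vertex. Two sets of mass greater than $\frac12$ meet, and Lemma 2(ii) gives the stated length. ∎

## ALGORITHM

We next give a rule for reaching $F(x^*)$ from outside. Fix a *guide* $x$ in the relative interior of $S$ and a number $\tau$ with $0\le\tau\le M$. With the weights for $G=S$, put

$$f_{uv}=\begin{cases}w_{uv}W(u,v)&\text{if }W(u,v)>0,\\ w_{uv}\,\tau&\text{if }W(u,v)=0,\\ 0&\text{if }W(u,v)<0.\end{cases}$$

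**Rule.** *At the vertex $u$, pivot to $v$ with probability proportional to $f_{uv}$. Stop if all the $f_{uv}$ vanish.*

Every pivot made is admissible, and is improving when $\tau=0$.

At a nondegenerate vertex no integrals are needed. The neighbors correspond to the nonbasic columns $j$, and the $j$th coordinate of (3) reads

$$w_{uv}\,\theta_j=\pi_u\,x_j.\tag{7}$$

The entering column is therefore drawn with the following relative weights.

*Case I.* If $\Delta_j>0$, the weight is $x_j\Delta_j$.

*Case II.* If $\Delta_j=0$, the weight is $\tau x_j/\theta_j$.

*Case III.* If $\Delta_j<0$, the weight is $0$.

At a degenerate vertex the rule is defined by the integrals of Lemma 1, and we make no claim about the cost of evaluating them.

**LEMMA 3.** *Let $U$ be a set of vertices and let $\lambda>0$. Suppose that every real function $\varphi$ on the vertices that vanishes outside $U$ satisfies*

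$$\sum_{u,v}f_{uv}(\varphi_u-\varphi_v)^2+\sum_u\pi_uW(u,x)\varphi_u^2\ \ge\ \lambda\sum_u\pi_u\varphi_u^2,\tag{8}$$

*the first sum being over ordered pairs. Then the rule, started at $s\in U$, leaves $U$ with probability one. The expected number of pivots until it does so is at most*

$$(\rho M/\lambda)\,[\,2+\log(1/\pi_s)\,].$$

*Proof.* Put $O_u=\sum_vf_{uv}$ and $I_u=\sum_vf_{vu}$. Since $f_{uv}-f_{vu}=w_{uv}W(u,v)$, equation (4) gives

$$O_u-I_u=\pi_uW(u,x).$$

Run the rule in continuous time, moving from $u$ to $v$ at rate $f_{uv}/\pi_u$. This does not change the law of the sequence of pivots. By Lemma 2(i), the total rate at any vertex is at most $\rho M$.

Let $\zeta$ be the time of leaving $U$. Let $\pi_u\varphi_u(t)$ be the probability that $\zeta>t$ and the position at time $t$ is $u$. Then $\varphi$ vanishes outside $U$, and

$$\pi_v\dot\varphi_v=\sum_uf_{uv}\varphi_u-O_v\varphi_v\qquad(v\in U).$$

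For $Q=\sum\pi_u\varphi_u^2$ it follows from (8) that

$$\dot Q=2\sum_{u,v}f_{uv}\varphi_u\varphi_v-2\sum_uO_u\varphi_u^2=-\sum_{u,v}f_{uv}(\varphi_u-\varphi_v)^2-\sum_u(O_u-I_u)\varphi_u^2\le-\lambda Q .$$

As $Q(0)=1/\pi_s$, the Cauchy–Schwarz inequality gives

$$\Pr(\zeta>t)=\sum_u\pi_u\varphi_u(t)\le\sqrt{Q(t)}\le\pi_s^{-1/2}e^{-\lambda t/2}.$$

Integrating the smaller of this bound and $1$ gives $E\zeta\le[2+\log(1/\pi_s)]/\lambda$. The expected number of pivots is at most $\rho M\,E\zeta$. ∎

Let $x^0$ be the average of $r+1$ affinely independent vertices. For $z\in S$ and $0<\eta<1$, the guide $x=(1-\eta)z+\eta x^0$ is relatively interior, and its positive coordinates are at least $\eta\delta/(2r)$. Lemma 2(ii) then gives, for every vertex $s$,

$$\log(1/\pi_s)\le r\log(4r\rho^2/\eta).\tag{9}$$

**THEOREM 3.** *Let $x^*$ be an equilibrium. Take $\eta=1/(4\rho\kappa)$, $x=(1-\eta)x^*+\eta x^0$ and $\tau=\mu$. From any vertex, the rule reaches $F(x^*)$ after an expected number of admissible pivots at most*

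$$2\rho\kappa\,[\,2+r\log(16\,r\rho^3\kappa)\,].$$

*Proof.* Let $\ell(y)$ be the sum of those coordinates of $y$ that vanish at $x^*$. Let $U$ consist of the vertices outside $F(x^*)$. Then $\ell\ge\delta$ on $U$, and $\ell=0$ at the other vertices. Also $\ell(x)\le\eta\sigma\le\delta/4$. By (3), for $u\in U$,

$$\sum_vw_{uv}[\ell(u)-\ell(v)]=\pi_u[\ell(u)-\ell(x)]\ge\tfrac34\pi_u\ell(u).\tag{10}$$

Let $\varphi$ vanish outside $U$, and read $\varphi^2/\ell$ as $0$ there. Every edge satisfies Picone's inequality

$$(\varphi_u-\varphi_v)^2\ge[\ell(u)-\ell(v)]\Big[\frac{\varphi_u^2}{\ell(u)}-\frac{\varphi_v^2}{\ell(v)}\Big].$$

When both ends are in $U$ this follows from the inequality of arithmetic and geometric means, and otherwise it is an equality. Multiplying by $w_{uv}$, summing over the edges and using (10), we get

$$\sum_{\text{edges}}w_{uv}(\varphi_u-\varphi_v)^2\ge\tfrac34\sum_u\pi_u\varphi_u^2 .$$

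The choice $\tau=\mu$ ensures that $f_{uv}+f_{vu}\ge\mu w_{uv}$ on every edge. Moreover $W(u,x^*)\ge0$, so $W(u,x)\ge-\eta M\ge-\mu/4$. Hence (8) holds with $\lambda=\mu/2$. Lemma 3 and (9) complete the proof. ∎

With $x^*$ chosen so that $F(x^*)=F$, Theorems 2 and 3 together bound the shortest path in Theorem 1(b). We do not know whether the dependence of that length on $\kappa$ can be removed. For an approximate form of Theorem 1(a) it can.

**THEOREM 4.** *Let $0<\varepsilon\le1$. From any vertex there is an improving path of at most*

$$\frac{12\rho r}{\varepsilon}\,\Big[2+r\log\frac{32r\rho^2}{\varepsilon}\Big]\log\frac4\varepsilon$$

*pivots such that the convex hull of its vertices contains a point $z$ with $W(z,y)\le\varepsilon M$ for all $y\in S$.*

*Proof.* First fix any $\bar y\in S$, and let $U$ be the set of vertices with $W(u,\bar y)>\varepsilon M/2$. Take $\tau=0$, $\eta=\varepsilon/8$ and $x=(1-\eta)\bar y+\eta x^0$. On $U$,

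$$W(u,x)\ge W(u,\bar y)-2\eta M\ge\varepsilon M/4 .$$

So (8) holds with $\lambda=\varepsilon M/4$. By Lemma 3 and (9), from any vertex some improving path of at most

$$L=(4\rho/\varepsilon)\,[\,2+r\log(32r\rho^2/\varepsilon)\,]$$

pivots ends at a vertex $u$ with $W(u,\bar y)\le\varepsilon M/2$.

We join such paths by the method of centers of gravity. Put $Y_0=S$. At stage $i$, let $\bar y$ be the centroid of $Y_{i-1}$, continue the path to a corresponding vertex $u^i$, and put

$$Y_i=\{y\in Y_{i-1}:W(u^i,y)\ge\varepsilon M/2\}.$$

A half-space that does not have the centroid of a convex body in its interior contains at most the fraction $1-1/e$ of its volume (Grünbaum [16]). If $W(u^i,\cdot)$ is constant, it is zero and $Y_i$ is empty. In either case $\operatorname{vol}Y_i\le(1-1/e)\operatorname{vol}Y_{i-1}$.

Stop at the first $k$ with $\operatorname{vol}Y_k<(\varepsilon/4)^r\operatorname{vol}S$. Then $k\le3r\log(4/\varepsilon)$, and the path has at most $kL$ pivots.

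Suppose some $y\in S$ had $W(u^i,y)>\varepsilon M$ for all $i\le k$. Then $Y_k$ would contain $(1-\varepsilon/4)y+(\varepsilon/4)S$, whose volume is too large. Hence $\max_y\min_iW(u^i,y)\le\varepsilon M$, and the minimax theorem supplies $z$. ∎

These results apply to zero-sum polymatrix games [17]. In such a game each of $q$ players chooses a mixed strategy $x^i$ and receives $P_i(x)=\sum_{l\ne i}(x^i)'A^{il}x^l$, and $\sum_iP_i=0$ at every profile. A *weakly better reply* is a change of one player's pure strategy that does not lower that player's payoff. Parts (a) and (c) below extend results of [6, 7] from two players to any number.

**COROLLARY.** *Consider a zero-sum polymatrix game with $q$ players and $n$ pure strategies in all, in which not every profile is a Nash equilibrium.*

*(a) The graph of weakly better replies has exactly one terminal class $T$. It contains every pure profile made of strategies used in Nash equilibria.*

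*(b) If the payoffs at pure profiles are integers of absolute value at most $H$, then from any pure profile some profile of this kind can be reached by $O(q^2nH\log(nH))$ weakly better replies.*

*(c) Under the replicator equation $\dot x^i_a=x^i_a[P_i(a,x^{-i})-P_i(x)]$, started at a completely mixed profile, the probability of the profiles outside $T$ tends to zero exponentially.*

*Proof.* Let $S$ be the product of the strategy simplices, and put $W(x,y)=\sum_iP_i(y^i,x^{-i})$. This function is bilinear and vanishes for $y=x$, so it is skew on $S$. Its equilibria are the Nash equilibria. On an edge, $W$ is the gain of the player who moves. Theorem 1 gives (a). Since $\rho=q$, $r<n$ and $\kappa\le qH$, Theorem 3 gives (b).

For (c), use (7) with $\theta_j=1$. The symmetry of $w$ shows that $\pi_u$ is the product probability of the profile $u$ under $x$. Hence $\dot\pi_u=\pi_uW(x,u)$. Every edge from $u\in T$ to $v\notin T$ has $W(u,v)\le-\mu$. By (5) and Lemma 2(iii),

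$$\frac{d}{dt}\pi(T)\ge\mu\,w(T)\ge\mu\,\pi(T)(1-\pi(T)).$$

Thus $(1-\pi(T))/\pi(T)$ decreases at least as fast as $e^{-\mu t}$. ∎

## NUMERICAL EXAMPLE

Consider the two ratios

$$R_1=\frac{6x_1+2x_2}{x_2+x_3+1},\qquad R_2=\frac{-9x_1-3x_2+3x_3}{1},$$

subject to

$$x_1+x_2+x_4=1,\qquad x_3+x_5=1,\qquad x\ge0 .$$

There are six vertices, all nondegenerate, and we name them by $(x_1,x_2,x_3)$. From (2),

$$W(x,y)=(6x_2+6x_3-3)(y_1-x_1)+(2x_3-6x_1-1)(y_2-x_2)+(3-6x_1-2x_2)(y_3-x_3).$$

Table I gives the summed criteria. A dash marks a basic column.

TABLE I

| Vertex | $\Delta_1$ | $\Delta_2$ | $\Delta_3$ | $\Delta_4$ | $\Delta_5$ | Improving pivots lead to |
|---|---|---|---|---|---|---|
| (0,0,0) | −3 | −1 | 3 | — | — | (0,0,1) |
| (0,0,1) | 3 | 1 | — | — | −3 | (1,0,1), (0,1,1) |
| (1,0,1) | — | −8 | — | −3 | 3 | (1,0,0) |
| (1,0,0) | — | −4 | −3 | 3 | — | (0,0,0) |
| (0,1,1) | 8 | — | — | −1 | −1 | (1,0,1) |
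| (0,1,0) | 4 | — | 1 | 1 | — | (1,0,0), (0,1,1), (0,0,0) |

Every row has a positive entry, so the method never stops. The first four vertices form a cycle of improving pivots.

At $x^*=(\frac12,0,\frac12)$ we have $W(x^*,y)=-3y_2\le0$, so $x^*$ is an equilibrium. Any equilibrium $z$ satisfies $3z_2=W(z,x^*)\le0$. Hence $F$ is the square $x_2=0$.

Each vertex of this square can be reached from all six vertices, as Theorem 1 requires. The terminal class consists of the first five rows. It can therefore be larger than the vertex set of $F$ and smaller than that of $S$.

Finally, take the guide $x=(\frac13,\frac13,\frac12,\frac13,\frac12)$. At $(0,1,0)$ the products $x_j\Delta_j$ for columns 1, 3 and 4 are $\frac43$, $\frac12$ and $\frac13$. The rule admits these columns with probabilities $\frac8{13}$, $\frac3{13}$ and $\frac2{13}$.
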